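# Disentangling sparse loadings from sparse idiosyncratic covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the factor model $\Sigma=\Lambda\Lambda^\top+\Psi$ when both $\Lambda$ and $\Psi$ are sparse with unknown supports. Suppose that each factor loads on at least $s$ variables, each variable on at most $q$ factors, and each error is correlated with at most $d$ others. Suppose also that $s>2d+3q$ and that any two factors differ in at least $2q$ variables. We prove that sparsity alone then identifies the number of factors, the loadings and $\Psi$, for almost all parameter values. The number of factors is unrestricted, and the coefficient of $d$ is optimal. For identification uniformly in $\Psi$ the threshold becomes $4d$, and we give a counting rule that is necessary and sufficient for large even $d$. When the dimension diverges, $s=4d$ is the sharp threshold for consistent estimation, and above it both supports can be recovered with $\log p=o(n)$.

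## 1 Introduction

A factor model writes the variance-covariance matrix of $p$ variables as $\Sigma=\Lambda\Lambda^\top+\Psi$, with $\Lambda\in\mathbb R^{p\times m}$. Sparsity is natural in both terms: a factor may affect only some variables, and the errors may be locally correlated. The two assumptions compete, because a factor with few non-zero loadings resembles a cluster of correlated errors. Approximate factor models avoid the conflict by requiring the non-zero eigenvalues of $\Lambda\Lambda^\top$ to dominate those of $\Psi$, which separates the terms in the limit: see Chamberlain and Rothschild (1983), Bai and Liao (2016) and Uematsu and Yamagata (2023).

Poignard and Terada (2023) estimated a sparse $\Lambda$ by penalized M-estimation. Their sparsistency theorem assumes a diagonal $\Psi$, a known $m$, a triangular block in $\Lambda$, and $p^3\|\Lambda\|_0\log p=o(n)$. They left open the identification conditions that would separate the two sparsity patterns when $\Psi$ is not diagonal.

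Existing results do not provide such conditions. The row deletion theorem of Anderson and Rubin (1956) and its sparse counterparts (Hosszejni and Frühwirth-Schnatter, 2022; Sturma et al., 2025) concern diagonal $\Psi$. Stanghellini (1997), Vicard (2000) and Grzebyk et al. (2004) allow correlated errors with a known graph. Freyaldenhoven (2023) and Cui et al. (2026) use sparsity to fix the rotation once the loading space is available. Farnè (2026) allows an unknown graph of bounded degree and measures the distance to models with fewer factors.

A related literature concerns low-rank matrices. The deterministic guarantees of Chandrasekaran et al. (2011) and Hsu et al. (2011) need the product of $d$ and the largest leverage score of $\Lambda$ to be below one. With $s$ non-zero loadings per column and $q$ per row, this forces $s>dq$. Garamvölgyi et al. (2025) proved that a generic positive semi-definite matrix of rank $m$ is determined by any $(p+m+1)/2$ entries per row, once $p$ exceeds a multiple of $m^2$. This separates the two terms for $p\ge m+4d+3$ when $\Lambda$ has no zeros. It does not apply to sparse loadings, which are not generic in that sense.

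In this paper, we answer the question of Poignard and Terada. Our contributions are the following.

1. Under the additive condition $s>2d+3q$ and a mild separation of the supports, the true pair is the sparsest decomposition of $\Sigma$, uniquely so once ties go to fewer factors. Competitors may have any number of factors and any idiosyncratic matrix.
2. We find the threshold for separation uniformly in $\Psi$, including an exact counting rule for arbitrary loading patterns.
3. We prove sparsistency for both matrices, together with a matching impossibility result in high dimension. No eigenvalue gap is needed.

The main tool is Lemma A.3, which bounds the intersection of the loading space with any space spanned by sparse vectors. We also borrow two ideas from rigidity theory. The first is to compare tangent spaces at a generic point (Connelly, 2005; Gortler et al., 2019). The second is to deduce global uniqueness from local uniqueness after deleting a vertex (Jackson et al., 2016).

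Section 2 sets up the model. Section 3 treats identification and Section 4 estimation. The proofs are in the Appendices.

***Notations.*** We write $[p]=\{1,\dots,p\}$, $e_i$ for the coordinate vectors, and $u\circ v=uv^\top+vu^\top$. For a matrix $A$, $\|A\|_0$ is the number of non-zero entries, $\|A\|_{\max}$ the largest absolute entry and $\|A\|_{2,\infty}$ the largest Euclidean row norm. For symmetric $A$, $|A|_0$ counts the non-zero entries above the diagonal, and the *degree* $\deg A$ is the largest number of non-zero off-diagonal entries in a row. The orthogonal group is $\mathcal O(m)$.

## 2 The framework

We observe $X_t=\Lambda F_t+\epsilon_t\in\mathbb R^p$ for $t=1,\dots,n$. The vectors $F_t$ and $\epsilon_t$ are centered and uncorrelated, with variance-covariance matrices $I_m$ and $\Psi$. Hence $\Sigma=\Lambda\Lambda^\top+\Psi$.

Denote the columns of $\Lambda$ by $c_j$ and their supports by $S_j$. Denote its rows by $\lambda_i^\top$ and their supports by $I_i$. For $J\subseteq[m]$, let $N(J)=\bigcup_{j\in J}S_j$. The loading pattern enters through four numbers:
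$$
s=\min_j|S_j|,\qquad q=\max_i|I_i|,\qquad h=\min_{j\ne k}|S_j\triangle S_k|,\qquad w=\min_{J\neq\emptyset}\big(|N(J)|-|J|+1\big),
$$
with $h=\infty$ if $m=1$. We assume $s\ge1$. Since $|N(J)|\ge\max(s,s|J|/q)$,
$$
w\ge s-q+1\quad\text{whenever } s\ge q. \tag{2.1}
$$
The non-zero off-diagonal entries of $\Psi$ define a graph $E$ on $[p]$. We assume $\deg\Psi\le d$.

We call $\Lambda$ *generic* if its non-zero entries are algebraically independent over $\mathbb Q$. We call $(\Lambda,\Psi)$ generic if this holds jointly with the non-zero entries of $\Psi$ on and above the diagonal. For any given patterns, Lebesgue-almost every parameter value is generic.

## 3 Identification

A *decomposition* of $\Sigma$ is a pair $(\Lambda',\Psi')$ with $\Sigma=\Lambda'\Lambda'^\top+\Psi'$, where $\Lambda'$ has any number of columns, none of them zero. Its complexity is
$$
\mathcal C(\Lambda',\Psi')=\|\Lambda'\|_0+|\Psi'|_0 .
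$$

**Theorem 3.1.** *Let $(\Lambda,\Psi)$ be generic, with*
$$
s>2d+3q\qquad\text{and}\qquad h\ge2q .
$$
*Then every decomposition satisfies $\mathcal C(\Lambda',\Psi')\ge\mathcal C(\Lambda,\Psi)$. If equality holds, then $\Lambda'=(\Lambda,\Gamma)$ up to the order and signs of the columns, where each column of $\Gamma$ is supported on a clique of $E$ with at least three vertices.*

*In particular, up to order and signs, $(\Lambda,\Psi)$ is the only sparsest decomposition with the fewest factors. If $E$ has no triangle, it is the only sparsest decomposition.*

The conditions involve neither $m$ nor $p$. The number of factors may be proportional to $p$, while both $d$ and $q$ are proportional to $s$. No variable needs to load on a single factor.

The coefficient of $d$ cannot be lowered for any loading pattern. If $s\le2d+2$, write the sparsest column as $u+v$, with disjoint supports of size at most $d+1$, and let $E$ consist of the two corresponding cliques. Replacing this column by $tu+v/t$ changes $\Lambda\Lambda^\top$ only inside the cliques. Every parameter value then has a continuum of competitors with the same supports.

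A bound on $h$ of order $q$ is also needed. If $m=q$ and each column has $z<(q-1)/2$ zeros, all in different rows, then $h=2z$ and a triangular rotation is sparser. Finally, ties do occur: three covariances that form a triangle and have a positive product can be replaced by three loadings.

Theorem 3.1 excludes a null set of matrices $\Psi$, whereas uniformly consistent estimation needs identification for all of them. We call $\Lambda$ *$d$-separable* if
$$
\Lambda\Lambda^\top+\Psi=\Lambda'\Lambda'^\top+\Psi'\quad\Longrightarrow\quad\Psi=\Psi'
$$
for every $\Lambda'\in\mathbb R^{p\times m}$ and all positive-definite $\Psi,\Psi'$ of degree at most $d$.

**Theorem 3.2.** *Let $\Lambda$ be generic.*

*(i) If $s\ge4d+3q$, then $\Lambda$ is $d$-separable.*

*(ii) If $w\ge4d+3$ and $w>60m^3$, then $\Lambda$ is $d$-separable.*

*(iii) If $w\le4d$, or if $d$ is even and $w\le4d+2$, then $\Lambda$ is not $d$-separable.*

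*Thus, for even $d\ge15m^3$, $\Lambda$ is $d$-separable if and only if every set of $k\ge1$ factors loads on at least $k+4d+2$ variables.*

Since $w\le s$, parts (i) and (iii) place the critical degree between $(s-3q)/4$ and $s/4$ for every pattern. For $d=0$ and $q=1$, part (i) is the classical three-indicator rule.

## 4 Asymptotic properties

Let $\widehat S_n=n^{-1}\sum_tX_tX_t^\top$, and let $\gamma_n$ be a regularization parameter.

**Assumption 1.** $\|\widehat S_n-\Sigma\|_{\max}=O_p(\eta_n)$, where $\gamma_n\to0$ and $\eta_n/\gamma_n\to0$.

For independent observations with uniformly sub-Gaussian coordinates, one may take $\eta_n=\sqrt{\log(p)/n}$ whenever $\log p=o(n)$. Fan et al. (2011) give the corresponding bounds under mixing conditions.

We first keep $p$ fixed and extend the criterion of Poignard and Terada (2023) to both matrices. Let $\mathbb L_n(\Sigma')$ be either $\operatorname{tr}(\widehat S_n\Sigma'^{-1})+\log|\Sigma'|$ or $\|\widehat S_n-\Sigma'\|_F^2$. The SCAD and MCP penalties have the form $\gamma^2\pi(|x|/\gamma)$, where $\pi$ is non-decreasing, continuously differentiable and eventually constant, with $\pi(0)=0$ and $\pi'(0)=1$. Fix $\bar m\ge m$ and $0<\varepsilon<1/(p\bar m)$, and minimize
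$$
\mathbb L_n(\Lambda'\Lambda'^\top+\Psi')+\gamma_n^2\Big\{(1+\varepsilon)\sum_{i,j}\pi(|\Lambda'_{ij}|/\gamma_n)+\sum_{i<l}\pi(|\Psi'_{il}|/\gamma_n)\Big\}. \tag{4.1}
$$
The parameter space consists of $\Lambda'\in\mathbb R^{p\times\bar m}$ with $\|\Lambda'\|_{2,\infty}\le\kappa$ and symmetric $\Psi'$ with eigenvalues in $[\kappa^{-2},\kappa^2]$. We take $\kappa$ so large that the true parameter, padded with zero columns, is interior.

**Theorem 4.1.** *Under Assumption 1 and the conditions of Theorem 3.1, any global minimizer of (4.1) is consistent up to the order and signs of the columns. With probability tending to one, it has exactly $m$ non-zero columns and exactly the supports of $\Lambda$ and $\Psi$.*

We now let $p$, $\Lambda$ and $\Psi$ depend on $n$, with $m$ fixed and known. We write $s_n$ for $s$, and $d_n$ for a known bound on $\deg\Psi$.

**Assumption 2.** $\|\Lambda\|_{2,\infty}\le\kappa$, and $\lim_{\tau\downarrow0}\limsup_n\omega_n(\tau)=0$, where
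$$
\omega_n(\tau)=\max_j\sup_{a\in\mathbb R^m}\frac1{|S_j|}\big|\{i\in S_j:\ |\lambda_i^\top a|<\tau\|a_{I_i}\|_2\}\big| .
$$

**Assumption 3.** There is $c>0$ such that $|S_j\triangle S_k|\ge c\,|S_j\cup S_k|$ for all $j\ne k$. The non-zero entries of $\Lambda$ and $\Psi$ are at least $2\gamma_n$ in absolute value.

Assumption 2 is a quantitative substitute for genericity. By the Vapnik–Chervonenkis inequality, it holds almost surely for any sequence of patterns with $s_n/\log n\to\infty$, if the non-zero loadings are independent and uniformly bounded, with uniformly bounded densities. It also holds for any perfect simple structure whose non-zero loadings are bounded and bounded away from zero. The factors may have very different sizes.

Let $(\widetilde\Lambda,\widetilde\Psi)$ minimize $\|\widehat S_n-\Lambda'\Lambda'^\top-\Psi'\|_{\max}$ over $\Lambda'\in\mathbb R^{p\times m}$ with $\|\Lambda'\|_{2,\infty}\le\kappa$ and symmetric $\Psi'$ with $\deg\Psi'\le d_n$. For $t=1,\dots,m$, let $\widehat a_t$ minimize
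$$
K_t(a)=\big|\{i:\ |\widetilde\lambda_i^\top a|>\gamma_{n,t}\}\big|,\qquad \gamma_{n,t}=\eta_n(\gamma_n/\eta_n)^{t/(m+1)},
$$
over the unit vectors orthogonal to $\widehat a_1,\dots,\widehat a_{t-1}$. Obtain $\widehat\Lambda$ and $\widehat\Psi$ by hard thresholding $\widetilde\Lambda(\widehat a_1,\dots,\widehat a_m)$ and $\widetilde\Psi$ at level $\gamma_n$.

**Theorem 4.2.** *Suppose Assumption 2 holds.*

*(i) If Assumption 1 holds and $\limsup_n(4d_n+2)/s_n<1$, then*
$$
\min_{Q\in\mathcal O(m)}\|\widetilde\Lambda Q-\Lambda\|_{2,\infty}+\|\widetilde\Psi-\Psi\|_{\max}=O_p(\eta_n).
$$

*(ii) If Assumption 3 also holds, then $\|\widehat\Lambda-\Lambda\|_{\max}=o_p(\gamma_n)$ up to the order and signs of the columns. With probability tending to one, $\widehat\Lambda$ and $\widehat\Psi$ have exactly the true supports.*

*(iii) Suppose instead that $s_n\to\infty$ and $\limsup_n s_n/d_n<4$. Then there are loadings $\Lambda'$ with the pattern of $\Lambda$, satisfying Assumption 2, and matrices $\Psi,\Psi'\succeq I_p$ with bounded entries and degree at most $d_n$, such that*
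$$
\Lambda\Lambda^\top+\Psi=\Lambda'\Lambda'^\top+\Psi'\qquad\text{and}\qquad\liminf_n\|\Psi-\Psi'\|_{\max}>0 .
$$
*For Gaussian samples, no estimator of $\Psi$ is therefore consistent under both sequences.*

In (i) and (ii), the leading eigenvalues of $\Psi$ may exceed all those of $\Lambda\Lambda^\top$.

## 5 Discussion and conclusion

A sparse factor can be told apart from idiosyncratic correlation once its size exceeds twice the idiosyncratic degree, up to a term of order $q$. Uniformly in $\Psi$, four times the degree is needed, and this is also the statistical threshold.

Several points remain open. We do not claim that the coefficients of $q$, or the bound $60m^3$, are optimal. For odd $d$, the counting rule does not decide the values $w=4d+1$ and $w=4d+2$. Theorem 4.2 keeps $m$ fixed. Finally, our estimators are global minimizers of non-convex criteria, and we have not studied their computation.

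## Appendix A Preliminary results

We write trdeg for the transcendence degree, over $\mathbb Q$ unless stated otherwise. We use its additivity in towers, the Jacobian criterion, and the extension of derivations to algebraic extensions in characteristic zero (Lang, 2002, Chapter VIII). The first lemma is standard linear algebra.

**Lemma A.1.** *Let $L$ and $D$ be symmetric operators of finite rank with ranges $U$ and $W$. If $\operatorname{rank}(L+D)\le\operatorname{rank}L$, or if $D(U^\perp)\subseteq U$, then $\dim W\le2\dim(U\cap W)$.*

*Proof.* Let $m=\dim U$, $r=\dim W$ and $k=\dim(U\cap W)$. Placing bases of $U$ and $W$ side by side, we write $L+D=CGC^\top$ with $G$ invertible of order $m+r$ and $C$ of rank $m+r-k$. Sylvester's inequality gives $\operatorname{rank}(L+D)\ge m+r-2k$, which settles the first case. In the second case, let $P$ be the orthogonal projection onto $U^\perp$. Then $r-k=\operatorname{rank}(PD)=\operatorname{rank}(DP)\le k$. ∎

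Unless stated otherwise, $U$ now denotes the column space of $\Lambda$.

**Lemma A.2.** *Let $\Lambda$ be generic and let $a\in\mathbb R^m$ have support $J\ne\emptyset$. Then $\Lambda a$ vanishes on at most $|J|-1$ elements of $N(J)$. If $w\ge1$, then $\Lambda$ has rank $m$ and the smallest support of a non-zero vector of $U$ has size $w$.*

*Proof.* Scale $a$ so that one entry equals one. Then $\operatorname{trdeg}\mathbb Q(a)\le|J|-1$. Each zero of $\Lambda a$ in $N(J)$ is a non-trivial linear relation over $\mathbb Q(a)$ among the non-zero entries of one row. With $z$ such zeros, $\|\Lambda\|_0\le(|J|-1)+(\|\Lambda\|_0-z)$. This proves the first claim and gives $\|\Lambda a\|_0\ge w$. For equality, take $J$ attaining $w$, and choose $a\neq0$ supported in $J$ that annihilates $|J|-1$ rows of $N(J)$. ∎

**Lemma A.3.** *Let $\Lambda$ be generic, with at least $s$ non-zero entries per column and at most $q$ per row. Let $W\ne\{0\}$ be spanned by vectors with at most $\delta+1$ non-zero entries. If $s\ge2\delta+3q$, then $\dim W>2\dim(U\cap W)$.*

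The space $W$ may depend on $\Lambda$ in any way.

*Proof.* Let $r=\dim W$. Choose a basis among the sparse vectors, and scale each member to have an entry equal to one. The entries of this basis generate a field $\mathbb F$ with $\operatorname{trdeg}\mathbb F\le\delta r$. For $J\subseteq[m]$, let $\mathbb F_J=\mathbb F(c_j:j\in J)$ and
$$
X_J=W+\operatorname{span}\{c_j:j\in J\},\qquad k(J)=r+|J|-\dim X_J,\qquad \tau(J)=\sum_{j\in J}|S_j|-\operatorname{trdeg}_{\mathbb F}\mathbb F_J .
$$
The function $\tau$ is non-negative and non-decreasing. By genericity, $\tau([m])\le\delta r$. We show by induction on $|J|$ that
$$
\tau(J)\ge(s-q+1)\,k(J)-qr. \tag{A.1}
$$

This is clear for $J=\emptyset$. If $X_{J\setminus\{j\}}\ne X_J$ for some $j\in J$, then $k(J\setminus\{j\})=k(J)$, and (A.1) follows by monotonicity. So assume that $X_{J\setminus\{j\}}=X_J$ for every $j\in J$.

Choose $B\subseteq[p]$ such that the coordinate projection $X_J\to\mathbb R^B$ is bijective, and let $b_j=|S_j\cap B|$. Suppose $J'\subseteq J$ and $X_{J'}=X_J$. The inverse of the projection then has coefficients in $\mathbb F_{J'}$. Hence each $c_j$ with $j\in J\setminus J'$ is generated over $\mathbb F_{J'}$ by $b_j$ of its entries, and
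$$
\tau(J)\ge\tau(J')+\sum_{j\in J\setminus J'}(s-b_j). \tag{A.2}
$$

If $b_j\le q-1$ for some $j\in J$, apply (A.2) with $J'=J\setminus\{j\}$. Since $k(J')=k(J)-1$, the induction hypothesis gives (A.1).

Otherwise $b_j\ge q$ for all $j\in J$. Choose $J'$ with $X_{J'}=X_J$ and $|J'|=|B|-r$, so that $|J\setminus J'|=k(J)$. Each element of $B$ lies in at most $q$ supports, so
$$
\sum_{j\in J\setminus J'}b_j\le q|B|-q|J'|=qr .
$$
Now (A.2) gives $\tau(J)\ge s\,k(J)-qr$, which completes the induction.

Taking $J=[m]$ yields $(2\delta+2q+1)\,k([m])\le(\delta+q)r$. Since $k([m])\ge\dim(U\cap W)$, the lemma follows. ∎

## Appendix B Proofs

### B.1 Proof of Theorem 3.1

Let $\mathcal E$ be the space of symmetric matrices supported on the diagonal and on $E$. Let $E_i$ consist of $i$ and its neighbors in $E$. With the patterns held fixed, the differential of $(\Lambda,\Psi)\mapsto\Sigma$ is
$$
(V,D)\longmapsto\Lambda V^\top+V\Lambda^\top+D,\qquad \operatorname{supp}V\subseteq\operatorname{supp}\Lambda,\quad D\in\mathcal E. \tag{B.1}
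$$
Denote its image by $\mathcal T$. By (2.1) and Lemma A.2,
$$
\|\Lambda a\|_0>2d+2\quad\text{for all }a\ne0. \tag{B.2}
$$

***Injectivity.*** We show that (B.1) is injective under the weaker conditions $s\ge2d+3q$ and $h\ge2q-1$. It is therefore injective both for the model and for the model with any one variable deleted.

Suppose $(V,D)$ is in the kernel. Then $D(U^\perp)\subseteq U$, and the columns of $D$ have at most $d+1$ non-zero entries. Lemmas A.1 and A.3 give $D=0$. Since $\Lambda$ has rank $m$, it follows that $V=\Lambda A$ with $A$ skew-symmetric.

If $A\ne0$, choose $j$ with $Ae_j\ne0$ and $|S_j|$ minimal, and let $J=\operatorname{supp}(Ae_j)$. Each $k\in J$ satisfies $k\ne j$ and $Ae_k\ne0$. Thus $|S_k|\ge|S_j|$, and so $|S_k\setminus S_j|\ge\lceil h/2\rceil\ge q$. As a variable lies in at most $q$ supports, $|N(J)\setminus S_j|\ge|J|$. But $\Lambda Ae_j=Ve_j$ vanishes outside $S_j$, which contradicts Lemma A.2. Hence $V=0$.

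***Tangent vectors supported on one row and column.*** We claim that
$$
e_i\circ v\in\mathcal T\ \Longrightarrow\ v=\Lambda a+x\quad\text{with }\operatorname{supp}a\subseteq I_i,\ \ \operatorname{supp}x\subseteq E_i. \tag{B.3}
$$
Write $e_i\circ v$ in the form (B.1) and delete row and column $i$. By injectivity for the smaller model, $V$ vanishes outside row $i$, and $D$ vanishes outside row and column $i$. Thus $V=e_ia^\top$ and $D=e_i\circ x$, with supports as in (B.3). Then $e_i\circ(v-\Lambda a-x)=0$, which proves the claim.

***Equality of the tangent spaces.*** Let $\theta$ list the non-zero loadings, the diagonal of $\Psi$, and its non-zero entries above the diagonal. Its length is $R=\mathcal C(\Lambda,\Psi)+p$. By injectivity and the Jacobian criterion, $\operatorname{trdeg}\mathbb Q(\Sigma)=R$.

Define $\theta'$ in the same way for another decomposition. Since $\mathbb Q(\Sigma)\subseteq\mathbb Q(\theta')$, its length is at least $R$. This is the asserted inequality.

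Assume from now on that equality holds. Then the entries of $\theta'$ are algebraically independent, and both $\mathbb Q(\theta)$ and $\mathbb Q(\theta')$ are algebraic over $\mathbb Q(\Sigma)$. Every derivation $\partial:\mathbb Q(\Sigma)\to\mathbb R$ extends to $\mathbb Q(\theta)$, and a derivation of $\mathbb Q(\theta)$ may take arbitrary real values on $\theta$. By the chain rule, $\mathcal T$ is therefore the set of all matrices $\partial\Sigma$. The same argument applies to $\theta'$. So the differential at $\theta'$, taken with the patterns of $(\Lambda',\Psi')$, also has image $\mathcal T$. It is injective because $\dim\mathcal T=R$.

***Structure of the competitor.*** If $\Psi'_{il}\ne0$ with $i\ne l$, then $e_i\circ e_l\in\mathcal T$. By (B.3), $e_l=\Lambda a+x$, and (B.2) forces $a=0$. Hence $l\in E_i$, so $\Psi'\in\mathcal E$.

Let $c'$ be a column of $\Lambda'$, with support $S'$. For $i\in S'$ we have $e_i\circ c'\in\mathcal T$, so $c'=\Lambda a+x$ as in (B.3). By (B.2), the pair $(a,x)$ does not depend on $i\in S'$. There are two cases.

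- Suppose $x_l\ne0$ for some $l$. Then $l\in E_i$ for all $i\in S'$, so $S'\subseteq E_l$. Thus $\|c'-x\|_0\le2d+2$ and $a=0$. It follows that $S'\subseteq E_i$ for every $i\in S'$, so $S'$ is a clique.
- Suppose $x=0$, and let $J=\operatorname{supp}a$. Then $J\subseteq I_i$ for every $i\in S'$. Hence $|J|\le q$, and $c'$ vanishes on $S_j\triangle S_k$ for all $j,k\in J$. Since $h\ge2q$, Lemma A.2 gives $|J|=1$. So $c'$ is a multiple of some $c_j$.

Let $\Gamma$ collect the columns of the first kind. The others contribute $\sum_jt_jc_jc_j^\top$ to $\Lambda'\Lambda'^\top$, for some $t_j\ge0$, and
$$
\sum_j(1-t_j)c_jc_j^\top=\Gamma\Gamma^\top+\Psi'-\Psi\in\mathcal E .
$$
By (B.2), every column of this matrix vanishes. Hence $t_j=1$ for all $j$.

Two proportional columns of $\Lambda'$ would contradict injectivity at $\theta'$. So each $c_j$ appears exactly once, up to sign. Finally, suppose a column had support $S'$ of size one or two. Together with the diagonal entries of $\Psi'$ on $S'$, it would give $2|S'|$ tangent vectors in a space of dimension $|S'|(|S'|+1)/2<2|S'|$. This again contradicts injectivity. ∎

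### B.2 Proof of Theorem 3.2

In (i) and (ii), $\Lambda$ has rank $m$. Suppose that $D=\Psi-\Psi'\ne0$ violates separability. Its columns have at most $2d+1$ non-zero entries. Let $W$ be its range, $r=\dim W$ and $k=\dim(U\cap W)$. Lemma A.1 gives
$$
1\le r\le2k\le2m. \tag{B.4}
$$

***Part (i).*** Inequality (B.4) contradicts Lemma A.3 with $\delta=2d$.

***Part (ii).*** Let $b=\lceil w/2\rceil-1$. Then $w>2b$, $b\ge30m^3$, and the columns of $D$ have at most $b$ non-zero entries. We will find a non-zero vector of $U$ with at most $2b$ non-zero entries, contradicting Lemma A.2.

*Step 1: two counting inequalities.* Choose $A\in\mathbb R^{m\times k}$ such that the columns of $\Lambda A$ are a basis of $U\cap W$, and such that the rows of $A$ in some set $J_0$ form the identity. Index the columns of $A$ by $J_0$. Let $\alpha_i=|I_i\cap J_0|$, so that $\sum_i\alpha_i\ge kw\ge rb$.

Let the columns of $M\in\mathbb R^{p\times r}$ be any basis of $W$, and let $\nu_i$ be the number of non-zero entries in row $i$ of $M$. Write $\Lambda A=MC$. Let $\mathbb F$ be generated by $A$, $C$ and the columns $c_j$ with $j\notin J_0$.

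We have $\operatorname{trdeg}\mathbb Q(A,C)\le k(m-k)+rk\le2m^2$. So the columns $c_j$ with $j\in J_0$ have transcendence degree at least $\sum_i\alpha_i-2m^2$ over $\mathbb F$. Their entries in row $i$ are generated over $\mathbb F$ by row $i$ of $M$, and so contribute at most $\min(\alpha_i,\nu_i)$. Therefore
$$
\sum_i(\alpha_i-\nu_i)_+\le2m^2,\qquad\operatorname{trdeg}\mathbb Q(M)\ge rb-2m^2. \tag{B.5}
$$
Completing a non-zero $v\in W$ to a basis with columns of $D$, we deduce
$$
\|v\|_0\ge b-2m^2. \tag{B.6}
$$

For a basis made of columns of $D$, we have $\sum_i\nu_i\le rb\le\sum_i\alpha_i$, and hence also $\sum_i(\nu_i-\alpha_i)_+\le2m^2$. Let $Z_l$ be the support of column $l$ of $D$. If two such bases differ by the exchange of $l$ for $l'$, then
$$
|Z_{l'}\setminus Z_l|=\sum_i(\nu'_i-\nu_i)_+\le4m^2. \tag{B.7}
$$

*Step 2: blocks.* The connected components of the linear matroid of the non-zero columns of $D$ will be called *blocks* (Oxley, 2011, Chapter 4). Two elements of a block lie in a common circuit, so they can be exchanged in some basis and satisfy (B.7). By symmetry, the blocks are also the components of the row matroid. Hence $W=\bigoplus_PW_P$, where $W_P$ consists of the vectors of $W$ supported in the block $P$. There are at most $r\le2m$ blocks.

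By (B.6) and $b-2m^2>b/2$, each non-zero column of $D$ is supported in a single block. By (B.6) and (B.7), the columns indexed by a block $P$ have overlapping supports, so they are all supported in the same block $P^*$. Symmetry gives $P^{**}=P$. Every block has at least $b-2m^2$ elements.

Fix $l\in P$, and consider the submatrix of $D$ with rows $P^*\setminus Z_l$ and columns $P$. It has at most $4m^2$ non-zero entries per column and at least $b-2m^2$ per row. The largest block size $\bar b$ therefore satisfies $\bar b\le b+4m^2\bar b/(b-2m^2)$. As $b\ge30m^2$, this gives $\bar b\le b+5m^2$.

*Step 3: every block has at most $b$ elements.* Suppose $|P^*|>b$. Then for each $l\in P$ there is $i\in P^*$ with $D_{il}=0$. Choose bases of $W_P$ and $W_{P^*}$, with rows $x_l$ and $x_i$, such that $D_{il}=x_i^\top Gx_l$. We can take $G$ to be the identity if $P\ne P^*$, and a diagonal sign matrix if $P=P^*$. All these rows are non-zero.

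If $P\ne P^*$, each $x_l$ with $l\in P$ satisfies a non-trivial linear equation over the field generated by the rows in $P^*$. If $P=P^*$, join distinct $i,l\in P$ when $D_{il}=0$. Order each component of this graph so that every vertex but the first has an earlier neighbor. Each such vertex satisfies a non-trivial linear equation over the earlier rows. An isolated vertex satisfies $x_l^\top Gx_l=0$.

In both cases the transcendence degree drops by at least $|P|/2$. Adding bases of the remaining blocks and using (B.5), we obtain
$$
rb-2m^2\le r(b+5m^2)-\tfrac12(b-2m^2).
$$
Thus $b\le20m^3+6m^2$, a contradiction.

*Step 4: a short vector.* Say that $j\in J_0$ *meets* $P$ if $|S_j\cap P|\ge m$, and let $J_P$ be the set of such $j$. The vector $u_j=\Lambda Ae_j$ lies in $W$, and by Lemma A.2 it has fewer than $m$ zeros in $S_j$. So fewer than $m$ elements of $S_j$ lie outside the blocks. If $j$ met at most one block, we would have $|S_j|\le b+2m^2+m<w$, which is impossible. Hence each $j\in J_0$ meets at least two blocks.

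By Lemma A.2, the kernel of $g\mapsto(\Lambda Ag)_P$ is contained in $\{g:g_{J_P}=0\}$. The rank of this map is at most $\dim W_P$. Therefore
$$
2k\le\sum_P|J_P|\le\sum_P\dim W_P=r\le2k .
$$
Equality holds throughout. So each $j\in J_0$ meets exactly two blocks, and each kernel equals $\{g:g_{J_P}=0\}$. Consequently $u_j$ vanishes on every block that $j$ does not meet, and $0<\|u_j\|_0\le2b$. This proves (ii).

***Part (iii).*** If $w\le0$, then $\operatorname{rank}\Lambda<m$, and part of one idiosyncratic variance can be moved into a spare factor. Otherwise, Lemma A.2 and a rotation let us assume that a column of $\Lambda$ has exactly $w$ non-zero entries. Write it as $u+v$, with disjoint supports of size at most $\lceil w/2\rceil$, and replace it by $2u+v/2$. This adds $D=3uu^\top-\frac34vv^\top\ne0$ to $\Lambda\Lambda^\top$.

The graph of $D$ consists of two cliques. A clique on at most $2d$ vertices is a union of two graphs of degree at most $d$: halve the vertices, and separate the edges within the halves from those across. For even $d$ the same holds with $2d+1$ vertices: place them on a cycle, and separate the edges of circular length at most $d/2$ from the others.

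Thus $D=D_1+D_2$ with $\deg D_1,\deg D_2\le d$. For large $t$, the matrices $\Psi=tI_p+D_1$ and $\Psi'=tI_p-D_2$ violate separability. ∎

### B.3 Proof of Theorem 4.1

Arguing along subsequences, we may assume that $\widehat S_n-\Sigma=o(\gamma_n)$ almost surely. Let $R_n(\Sigma')=\mathbb L_n(\Sigma')-\mathbb L_n(\widehat S_n)$. For large $n$, $R_n(\Sigma')$ lies between two positive multiples of $\|\Sigma'-\widehat S_n\|_F^2$, uniformly on the parameter space. Let $P_n$ denote the expression in braces in (4.1). Comparing a minimizer $\widehat\theta$ with the true parameter $\theta$ gives
$$
\gamma_n^{-2}R_n(\widehat\Sigma)+P_n(\widehat\theta)\le P_n(\theta)+o(1),\qquad P_n(\theta)=\pi(\infty)\{\mathcal C(\Lambda,\Psi)+\varepsilon\|\Lambda\|_0\}. \tag{B.8}
$$
After its zero columns are removed, any limit point of $\widehat\theta$ is therefore a decomposition with
$$
\mathcal C(\Lambda',\Psi')+\varepsilon\|\Lambda'\|_0\le\mathcal C(\Lambda,\Psi)+\varepsilon\|\Lambda\|_0 .
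$$
Since $\varepsilon\|\Lambda\|_0<1$, it is a sparsest decomposition. Theorem 3.1 gives $\Lambda'=(\Lambda,\Gamma)$, and the inequality forces $\Gamma$ to be empty. This proves consistency.

We conclude as in Fan and Li (2001). The penalty on each truly non-zero coordinate is eventually constant. By (B.8), the remaining coordinates of $\widehat\theta$ are $o(\gamma_n)$, and $\widehat\Sigma-\widehat S_n=o(\gamma_n)$. The gradient of the loss at $\widehat\theta$ is thus $o(\gamma_n)$. If one of the remaining coordinates were non-zero, the derivative of its penalty would have absolute value at least $\gamma_n(1-o(1))$. This would violate the first-order condition. ∎

### B.4 Proof of Theorem 4.2

***Part (i).*** We show that there is a constant $C$ such that, for all large $n$,
$$
\min_{Q\in\mathcal O(m)}\|\Lambda'Q-\Lambda\|_{2,\infty}\le C\,\|\Lambda'\Lambda'^\top-\Lambda\Lambda^\top-D\|_{\max} \tag{B.9}
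$$
whenever $\|\Lambda'\|_{2,\infty}\le\kappa$ and $D$ is symmetric with $\deg D\le2d_n$. For $\Lambda'=\widetilde\Lambda$ and $D=\Psi-\widetilde\Psi$, the last norm is at most $2\|\widehat S_n-\Sigma\|_{\max}$. Both bounds in (i) then follow, since the rows are bounded.

*A limiting model.* Suppose (B.9) fails. Along a subsequence, its left side is some $\rho_n>0$, while the norm on the right is $o(\rho_n)$. We may assume that $Q=I_m$ attains the minimum and that $\rho_n\to\rho\in[0,2\kappa]$.

Let $z_i=(\lambda'_i-\lambda_i)/\rho_n$. The points $y_i=(I_i,\lambda_i,z_i)$ lie in the compact space of triples $y=(I,\lambda,z)$ with $\operatorname{supp}\lambda\subseteq I\subseteq[m]$, $\|\lambda\|_2\le\kappa$ and $\|z\|_2\le1$. Give $y_i$ the mass $\max_{j\in I_i}|S_j|^{-1}$, or zero if $I_i$ is empty. Each mass is at most $1/s_n$, and the total is at most $m$.

Pass to a subsequence along which these measures converge weakly to $\mu$. Let $\mathcal Y$ be the set of all subsequential limits of points $y_{i_n}$. It contains $\operatorname{supp}\mu$. Define
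$$
H(y,\bar y)=\lambda^\top\bar z+z^\top\bar\lambda+\rho\,z^\top\bar z,\qquad \beta=\limsup_n\frac{2d_n+1}{s_n}<\frac12 .
$$
Then the following hold.

- (a) $\mu\{j\in I\}\ge1$ for each $j$.
- (b) $\mu\{\lambda^\top a=0,\ a_I\ne0\}=0$ for each $a\in\mathbb R^m$.
- (c) $\mu\{H(y,\cdot)\ne0\}\le\beta$ for each $y\in\mathcal Y$.

Property (a) holds for every $n$, and the set is both open and closed. For (b), the open set $\{|\lambda^\top a|<\tau\|a_I\|_2\}$ has mass at most $m\,\omega_n(\tau)$ at stage $n$. For (c), note that $\rho_n^{-1}(\Lambda'\Lambda'^\top-\Lambda\Lambda^\top)_{il}=H(y_i,y_l)+o(1)$ uniformly. Along a subsequence with $y_{i_n}\to y$, the open set $\{|H(y,\cdot)|>\tau\}$ therefore eventually contains at most $2d_n+1$ of the points $y_l$. In both cases, apply the portmanteau theorem and let $\tau\downarrow0$.

*The kernel $H$ vanishes.* Work in $L^2(\mu)$. By (a) and (b), the functions $\lambda^\top a$ form a space $U$ of dimension $m$. It is the range of the operator $L$ with kernel $\lambda^\top\bar\lambda$. Let $W$ be the range of the operator with kernel $H$, and let $r=\dim W$ and $k=\dim(U\cap W)$.

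If $\rho>0$, then $L+\rho H$ has kernel $(\lambda+\rho z)^\top(\bar\lambda+\rho\bar z)$, and so has rank at most $m$. If $\rho=0$, then $H$ maps $U^\perp$ into $U$. In either case Lemma A.1 gives $r\le2k$.

Suppose $r>0$. Choose a basis $H(y^{(t)},\cdot)$, $t\le r$, of $W$ with $y^{(t)}\in\operatorname{supp}\mu$, and let $x(y)\in\mathbb R^r$ be the vector of its values. As in Section B.2, choose $A\in\mathbb R^{m\times k}$ with an identity block in rows $J_0$, and a matrix $C$, such that $A^\top\lambda=C^\top x(y)$ on $\operatorname{supp}\mu$.

The space $A^\top\mathbb R^I$ has dimension at least $|I\cap J_0|$. So if $\|x(y)\|_0<|I\cap J_0|$, then $\lambda$ lies in one of finitely many proper subspaces of $\mathbb R^I$. By (b), this event is null. By (a) and (c),
$$
k\le\int|I\cap J_0|\,d\mu\le\int\|x(y)\|_0\,d\mu\le\beta r<r/2 ,
$$
a contradiction. Hence $H=0$ on $\operatorname{supp}\mu\times\operatorname{supp}\mu$.

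*Conclusion.* Take $m$ points of $\operatorname{supp}\mu$ with linearly independent $\lambda^{(t)}$. The vectors $\lambda^{(t)}+\rho z^{(t)}$ have the same Gram matrix as the $\lambda^{(t)}$, so they are independent too. Solving $H(y,y^{(t)})=0$ for $z$ gives a matrix $M$ with $z=M\lambda$ on $\operatorname{supp}\mu$. Then $M+M^\top+\rho M^\top M=0$, so $I_m+\rho M$ is orthogonal.

For $y\in\mathcal Y$ and $\bar y\in\operatorname{supp}\mu$, it follows that
$$
H(y,\bar y)=(z-M\lambda)^\top(I_m+\rho M)\bar\lambda .
$$
If $z\ne M\lambda$, this is non-zero on a set of mass at least one by (a) and (b), contrary to (c). Thus $z=M\lambda$ on $\mathcal Y$. By compactness, $\lambda'_i=(I_m+\rho_nM)\lambda_i+o(\rho_n)$ uniformly in $i$.

The matrix $I_m+\rho_nM$ is within $o(\rho_n)$ of an orthogonal matrix, namely $I_m+\rho M$ if $\rho>0$ and $\exp(\rho_nM)$ if $\rho=0$. This contradicts the minimality of $\rho_n$ and proves (B.9).

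***Part (ii).*** The procedure is equivariant under rotations of $\widetilde\Lambda$. Arguing along subsequences, we may therefore assume that $\|\widetilde\Lambda-\Lambda\|_{2,\infty}=o(\gamma_{n,1})$ deterministically. We show by induction that, along a further subsequence and after sign changes, $\widehat a_t=e_{j_t}+O(\gamma_{n,t})$ for distinct indices $j_t$.

Let $J=[m]\setminus\{j_1,\dots,j_{t-1}\}$. For $j\in J$, the vector $e_j$ is within $o(\gamma_{n,t})$ of an admissible unit vector. Hence, eventually,
$$
K_t(\widehat a_t)\le\min_{j\in J}|S_j| .
$$
Pass to a subsequence on which each $|\widehat a_{t,j}|/\gamma_{n,t}$ either is bounded or diverges. Call $j$ *large* in the second case. At least one index is large, and by orthogonality all large indices lie in $J$.

If $j$ is large, Assumption 2 shows that $K_t(\widehat a_t)$ counts all but $o(|S_j|)$ elements of $S_j$. Two large indices $j,k$ would therefore give
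$$
(1-o(1))\,|S_j\cup S_k|\le\min(|S_j|,|S_k|)\le(1-c/2)\,|S_j\cup S_k| ,
$$
which is impossible. So exactly one index is large, which completes the induction.

Before thresholding, both estimators thus have entrywise error $o_p(\gamma_n)$. The non-zero entries are at least $2\gamma_n$ in absolute value, and the claim follows.

***Part (iii).*** Fix an integer $t$ such that $(t+1)\lceil s_n/(4t)\rceil\le d_n$ for large $n$. Let $c_j$ be a column with $s_n$ non-zero entries. Split its support into $4t$ cells of nearly equal size, and group them into four quarters of $t$ cells each. Let $v_1,\dots,v_4$ be the restrictions of $c_j$ to the quarters, and $u_1,\dots,u_{4t}$ its restrictions to the cells.

Obtain $\Lambda'$ by replacing $c_j$ with $v_1+v_2-v_3-v_4$. This at most doubles $\omega_n$. Set
$$
\Psi_0=I_p+2t\sum_lu_lu_l^\top,\qquad \Psi=\Psi_0-2(v_1\circ v_3+v_2\circ v_4),\qquad\Psi'=\Psi_0+2(v_1\circ v_4+v_2\circ v_3).
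$$
Then
$$
\Psi'-\Psi=2(v_1+v_2)\circ(v_3+v_4)=\Lambda\Lambda^\top-\Lambda'\Lambda'^\top .
$$
Both $\Psi$ and $\Psi'$ have bounded entries and degree at most $d_n$. By the Cauchy–Schwarz inequality, $\Psi_0\succeq I_p+2\sum_av_av_a^\top$. Since $\pm\,u\circ v\preceq uu^\top+vv^\top$, we get $\Psi,\Psi'\succeq I_p$.

Finally, Assumption 2 with $a=e_j$ shows that each quarter contains a loading bounded away from zero. Hence $\liminf_n\|\Psi-\Psi'\|_{\max}>0$. ∎
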